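# Linearization of Approximately Subadditive Supports and Existence of Augmented Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized augmented Lagrange multipliers replace the linear support of the augmented perturbation function by a subadditive one. We ask when a nonlinear support can exist although no linear support does. Under exact subadditivity this never happens. Since a support matters only up to multiples of the augmenting function $\sigma$, we then require subadditivity only up to an error of that size. For every Banach constraint space $Y$ and every continuous, nondecreasing, doubling radial $\sigma$, and under growth conditions at infinity, we decide whether such a support always yields a classical multiplier. For $\sigma=\|\cdot\|^\gamma$, it does if and only if $\gamma<1$ or $1<\gamma<p(Y)$. Here $p(Y)$ is the supremum of the Rademacher types of $Y$, with $p(Y)=\infty$ in finite dimensions. The same condition characterizes local Hyers–Ulam–Rassias stability of the subadditivity inequality. For the Euclidean quadratic augmenting function, $d$ constraints, and supports of global subadditivity defect one, linearization raises the penalty parameter by $\log_2 d+O(1)$ in the worst case.

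**Keywords:** generalized augmented Lagrange multipliers; nonlinear support; subadditivity; Rademacher type; penalty parameter

**MSC:** 90C26; 90C46; 39B82; 46B07

## 1. Introduction

We study the constrained problem

$$(P)\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad G(x)\in K,$$

where $\Omega$ is a nonempty closed subset of a Banach space, $K$ is a closed convex cone in a real Banach space $Y\neq\{0\}$, and $f$ and $G$ are continuous. We call $Y$ the constraint space. Nonlinear programming is the case $Y=\mathbb R^{m+l}$, $G=(g,h)$, $K=\mathbb R^m_-\times\{0\}^l$. The perturbation function is

$$v(u):=\inf\{f(x)\mid x\in\Omega,\ G(x)+u\in K\},\qquad u\in Y,$$

and $v(0)$ is assumed to be finite. Let $\sigma:Y\to\mathbb R_+$ be an augmenting function, with $\sigma(0)=0$. A functional $\lambda\in Y^*$ is an *augmented Lagrange multiplier* with parameter $r\ge0$ if

$$v(u)+r\sigma(u)\ge v(0)+\langle\lambda,u\rangle,\qquad\forall u\in Y.\tag{1}$$

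Such a multiplier exists exactly when the augmented Lagrangian dual problem has a solution and there is no duality gap. The quadratic augmenting function of Rockafellar [1] has been generalized to convex [2], level-bounded [3] and valley-at-zero functions [4]. Existence of multipliers has been studied for cone constraints [5,6], for semi-infinite programs [7], and through exact penalties and localization [8]. The support on the right of (1) is linear in the existence results [5–8].

Wang, Zhou and Tang [9] allowed it to be nonlinear. For nonlinear programming, they replaced $\langle\lambda,u\rangle$ by $\phi_1(\lambda,y)+\phi_2(\mu,z)$, where $u=(y,z)$, and called $(\lambda,\mu)$ a *generalized augmented Lagrange multiplier*. Their axiom $(A_1)$ says that each $\phi_i$ is continuous and vanishes when its second argument does. Axiom $(A_2)$ says that $\phi_i$ is subadditive in that argument. A third axiom $(A_3)$ ensures that infeasible points are penalized. Once the multiplier is fixed, one is left with a single function of $u$.

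**Definition 1.** *A continuous function $\phi:Y\to\mathbb R$ with $\phi(0)=0$ is a support of $(P)$ with parameter $r\geq 0$ if*

$$v(u)+r\sigma(u)\ge v(0)+\phi(u),\qquad\forall u\in Y.\tag{2}$$

Two families of nonlinear functions satisfying the axioms are given in [9]. That paper does not ask the following question: *when can a problem have a nonlinear support but no linear one?*

With $(A_2)$ as stated, the answer is never, by the Hahn–Banach theorem (Proposition 1). However, $(A_2)$ is more rigid than (2) requires. Changing $\phi$ by at most $C\sigma$ only changes $r$ by $C$, yet it generally destroys subadditivity. In fact, a subadditive function that vanishes and is differentiable at the origin must be linear, so $(A_2)$ excludes every smooth nonlinear support. Moreover, the duality results in Theorems 1–4 of [9] do not use $(A_2)$. We therefore impose the axiom only up to an error of the size of $\sigma$.

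**Definition 2.** *A continuous function $\phi:Y\to\mathbb R$ with $\phi(0)=0$ is $\sigma$-subadditive if, for some $\kappa\ge0$,*

$$\phi(u+w)\le\phi(u)+\phi(w)+\kappa\big(\sigma(u)+\sigma(w)\big)\tag{3}$$

*for all $u,w$ near the origin. It has global defect $\kappa$ if (3) holds for all $u,w\in Y$.*

For $\sigma=\|\cdot\|^2$, this class contains all subadditive supports and all $C^{1,1}$ supports. For other $\sigma$, it can supply a support even for a simple convex problem that has no multiplier.

**Example 1.** Minimize $x\ln x$ over $\Omega=[0,1]$ subject to $-x=0$, and let $\sigma=|\cdot|$. Then $v(u)=u\ln u$ on $[0,1]$ and $v=+\infty$ elsewhere. Since $v(u)/u\to-\infty$ as $u\downarrow0$, no augmented Lagrange multiplier exists. On the other hand, $\phi(u)=u\ln|u|$ is a support with $r=0$ and global defect $\ln2$.

Our main result, Theorem 3, determines when this phenomenon occurs. It covers all Banach constraint spaces and all continuous, nondecreasing, doubling radial augmenting functions, under growth conditions at infinity. For $\sigma=\|\cdot\|^\gamma$, a $\sigma$-subadditive support always yields a classical multiplier precisely in the following cases.

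| Constraint space | Exponents $\gamma>0$ |
|---|---|
| finite-dimensional | $\gamma\ne1$ |
| infinite-dimensional Hilbert space | $\gamma<1$ or $1<\gamma<2$ |
| $L^q[0,1]$, $1\le q<\infty$ | $\gamma<1$ or $1<\gamma<\min\{q,2\}$ |
| $C[0,1]$ | $\gamma<1$ |

Thus, in Hilbert space, the sharp Lagrangian ($\gamma=1$) and the proximal Lagrangian ($\gamma=2$) are the two borderline cases. Nonlinear supports are essential for both. In Euclidean $\mathbb R^d$ with $\gamma=2$, they give no new existence. They can, however, save penalty: for supports of global defect one, the largest saving is $\log_2d+O(1)$ (Theorems 4 and 5).

The closest earlier work comes from the stability theory of functional equations. Aoki [10], Rassias [11] and Gajda [12] showed that the additive equation, with error $\|u\|^\gamma+\|w\|^\gamma$, is stable for every $\gamma\neq1$, whatever the normed domain. Gajda's counterexample already accounts for the exceptional exponent $\gamma=1$. The positive results iterate along rays and use both sides of the error bound, whereas (3) is one-sided. We find a second threshold, which depends on the geometry of $Y$.

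For homogeneous maps and $\gamma=1$, a role for geometry is known. Kalton [13] proved that real quasi-linear functionals on spaces of nontrivial type are close to linear ones, and Ribe [14] used $t\ln|t|$ to show that this fails on $\ell_1$. For approximately convex functions with constant error, stability fails in infinite dimensions [15], and the sharp finite-dimensional constants are logarithmic [16]. We borrow from these works the use of entropy-like functions in counterexamples. To our knowledge, the classification for (3) and the logarithmic penalty law are new.

Section 2 collects the assumptions and treats exact subadditivity. Section 3 proves the classification. Section 4 estimates the penalty parameter in the quadratic case.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of $Y$ and $t_+=\max\{t,0\}$. The letter $C$ denotes positive constants that may change from line to line.

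**Definition 3** ([6,9])**.** *Problem $(P)$ satisfies the growth condition if, for every $\tau>0$, there are $c_1,c_2\in\mathbb R$ such that $v\ge c_1-c_2\sigma$ outside $\tau\mathbb B$.*

Our basic assumption on the augmenting function is the following.

$(S_1)$ $\sigma(u)=\psi(\|u\|)$, where $\psi:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, vanishes only at $0$, and satisfies $\psi(2t)\le D\psi(t)$ for some $D$ and all $t\geq 0$.

Such a function $\sigma$ has a valley at zero. The Matuszewska indices of $\psi$ at the origin (see [17]) are

$$\begin{aligned}
\alpha&:=\sup\{a\mid \exists C:\ \psi(s)s^{-a}\le C\psi(t)t^{-a}\ \text{ for } 0<s\le t\le1\},\\
\beta&:=\inf\{b\mid \exists C:\ \psi(t)t^{-b}\le C\psi(s)s^{-b}\ \text{ for } 0<s\le t\le1\}.
\end{aligned}$$

They satisfy $0\le\alpha\le\beta<\infty$. To pass from local to global supports, we also use:

$(S_2)$ If $\alpha>1$, then $\liminf_{t\to\infty}\psi(t)/t>0$.

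Every power $\psi(t)=t^\gamma$ with $\gamma>0$ satisfies $(S_1)$ and $(S_2)$, and has $\alpha=\beta=\gamma$.

The space $Y$ has *type* $q\in[1,2]$ if $\mathbb E\|\sum_i\epsilon_ix_i\|\le C(\sum_i\|x_i\|^q)^{1/q}$ for all finite families in $Y$, where the $\epsilon_i$ are independent random signs. If $\dim Y=\infty$, let $p(Y)$ be the supremum of these $q$. If $\dim Y<\infty$, put $p(Y):=\infty$. We use two known facts.

$(F_1)$ If $1<q<p(Y)$, there is a constant $B$ such that any $x_1,\dots,x_n\in\mathbb B$ admit signs with $\|\sum_i\pm x_i\|\le Bn^{1/q}$.

In infinite dimensions, this follows from the definition of type. In dimension $d$, take an extreme point of $\{\theta\in[-1,1]^n\mid\sum_i\theta_ix_i=0\}$. At most $d$ of its coordinates differ from $\pm1$, and rounding them gives the bound $d$ (cf. [18]).

$(F_2)$ If $\dim Y=\infty$ and $p(Y)\le q\le2$, then every closed subspace of finite codimension contains, for each $n$, vectors $e_1,\dots,e_n$ with

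$$\tfrac12\|c\|_q\le\Big\|\sum_ic_ie_i\Big\|\le\|c\|_q,\qquad\forall c\in\mathbb R^n.$$

This is the Maurey–Pisier theorem [19] applied to the subspace, which has the same types as $Y$.

The next two lemmas are classical; see [20, Chapter VII] and [17, Chapter 2]. We include their short proofs.

**Lemma 1.** *Let $\phi:Y\to\mathbb R$ be subadditive and continuous at $0$, with $\phi(0)=0$. Then $\phi$ is continuous, and $\lambda\le\phi$ for some $\lambda\in Y^*$.*

**Proof.** Continuity follows from $|\phi(u)-\phi(w)|\le\max\{\phi(u-w),\phi(w-u)\}$. By Fekete's lemma, $\Pi(u):=\lim_{k\to\infty}\phi(ku)/k$ exists, and $-\phi(-u)\le \Pi(u)\le\phi(u)$. The function $\Pi$ is subadditive and continuous at $0$, hence continuous. It satisfies $\Pi(ku)=k\Pi(u)$ for positive integers $k$, so it is sublinear. The Hahn–Banach theorem gives a continuous linear minorant of $\Pi$. $\square$

**Proposition 1.** *For any augmenting function, if $(P)$ has a subadditive support with parameter $r$, then it has an augmented Lagrange multiplier with the same parameter. In particular, this holds whenever $(P)$ has a generalized augmented Lagrange multiplier in the sense of [9].*

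**Proof.** Apply Lemma 1 to the support in (2). Under $(A_1)$ and $(A_2)$, the function $(y,z)\mapsto\phi_1(\lambda,y)+\phi_2(\mu,z)$ is continuous, subadditive and zero at the origin. $\square$

**Lemma 2.** *Assume $(S_1)$.*

*(a) If $q\ge1$ and $\int_t^1\psi(s)s^{-q-1}\,ds\le C\psi(t)t^{-q}$ for all small $t>0$, then $\beta<q$.*

*(b) If $\int_0^t\psi(s)s^{-2}\,ds\le C\psi(t)/t$ for all small $t>0$, then $\alpha>1$.*

**Proof.** Let $J(t)$ be the integral, and put $q=1$ in (b). Integrating over $[t,2t]$ in (a) and over $[t/2,t]$ in (b), we see that $J(t)$ is comparable to $\psi(t)t^{-q}$ for small $t$.

In (a), we have $-tJ'(t)\ge J(t)/C$. Thus $t^{1/C}J(t)$ is nonincreasing near $0$, and $\beta\le q-1/C$. In (b), we have $tJ'(t)\ge J(t)/C$. Thus $t^{-1/C}J(t)$ is nondecreasing near $0$, and $\alpha\ge1+1/C$. $\square$

Our counterexamples will all have the same form. Given a continuous $\phi:Y\to\mathbb R$ that is bounded on $\mathbb B$ and vanishes at $0$, consider

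$$(P_\phi)\qquad\min_{x\in\mathbb B}\phi(x)\quad\text{s.t.}\quad -x=0.$$

Its perturbation function equals $\phi$ on $\mathbb B$ and $+\infty$ elsewhere. Hence the growth condition holds, and $\phi$ is a support with parameter $0$. For this problem, (1) says that $\phi+r\sigma\ge\lambda$ on $\mathbb B$.

## 3. Linearization of Nonlinear Supports

In this section, we show that the decisive condition is

$$\beta<1\qquad\text{or}\qquad 1<\alpha\le\beta<p(Y).\tag{4}$$

Adding $n$ vectors one at a time and applying (3) at each step can produce a very large error. Under (4), the additions can be arranged so that the total error is controlled independently of $n$. The following lemma provides the arrangement at one scale.

**Lemma 3.** *Let $1<q<p(Y)$. There is $B_1\ge1$ with the following property. For any integer $N\ge2$ and any $\rho>0$, a family of $n\geq1$ vectors in $\rho\mathbb B$ with sum $s$ can be partitioned into at most*

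$$\max\{1,\ 2n/N,\ \|s\|/\rho\}$$

*groups, each with at most $N$ members and with sum in $B_1N^{1/q}\rho\,\mathbb B$.*

**Proof.** We may take $\rho=1$. Consider first an even number $n'$ of vectors in $\mathbb B$ with sum $s'$. Arrange them in pairs and apply $(F_1)$ to the half-differences of the pairs. The signs split the family into two halves of equal size whose sums are within $B(n')^{1/q}$ of $s'/2$.

Let $j\ge0$ be the least integer with $2^j\ge\max\{n/N,\|s\|/2\}$. Then $2^j\le\max\{1,2n/N,\|s\|\}$. Add zero vectors until the family has $2^jN$ members, and perform $j$ rounds of halving. The error made in splitting a group of size $2^iN$ is halved in each of the remaining $i-1$ rounds. Hence every final group has a sum of norm at most

$$2^{-j}\|s\|+\sum_{i=1}^{j}2^{1-i}B(2^iN)^{1/q}\le B_1N^{1/q},$$

because $q>1$. Finally, remove the added zeros and any empty groups. $\square$

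**Theorem 1.** *Assume $(S_1)$ and (4). Let $\phi$ be a real function defined near the origin and continuous at the origin, with $\phi(0)=0$. Suppose that (3) holds for all small $u,w$. Then there is a continuous subadditive function $\bar\phi:Y\to\mathbb R$ with $\bar\phi(0)=0$ such that $|\phi-\bar\phi|\le C\sigma$ near the origin.*

**Proof.** We distinguish the two alternatives in (4).

**Case 1.** $\beta<1$. Put $a=0$ and choose $b\in(\beta,1)$.

**Case 2.** $1<\alpha\le\beta<p(Y)$. Choose $1<a<\alpha$ and $\beta<b<q<p(Y)$.

*Step 1: reduction to global inequalities.* The conclusion is local, so we may redefine $\psi(t):=\psi(1)t^a$ for $t>1$. Then, for some $C_0\ge1$,

$$C_0^{-1}(t/s)^a\le\psi(t)/\psi(s)\le C_0(t/s)^b,\qquad 0<s\le t<\infty.\tag{5}$$

Choose $\tau\in(0,1]$ such that $|\phi|\le1$ on $\tau\mathbb B$ and (3) holds for $u,w\in(\tau/2)\mathbb B$. Set $\phi:=0$ outside $\tau\mathbb B$. If $u$ or $w$ lies outside $(\tau/2)\mathbb B$, then $\phi(u+w)-\phi(u)-\phi(w)\le3$ and $\sigma(u)+\sigma(w)\ge\psi(\tau/2)$. After enlarging $\kappa$, we may therefore assume that (3) holds everywhere.

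We claim that there is $C_1$ such that, for every $n$ and all $x_1,\dots,x_n\in Y$,

$$\phi\Big(\sum_{i=1}^nx_i\Big)\le\sum_{i=1}^n\phi(x_i)+C_1\sum_{i=0}^n\sigma(x_i),\qquad\text{where } x_0:=-\sum_{i=1}^nx_i.\tag{6}$$

In proving this, we may assume that $x_1,\dots,x_n$ are nonzero.

*Step 2: the order of the additions.* For an integer $N\ge2$, put $\Lambda:=N$ in Case 1 and $\Lambda:=B_1N^{1/q}$ in Case 2. In both cases $\Lambda^b/N\to0$ as $N\to\infty$. Fix $N$ with

$$4C_0\Lambda^b/N\le1/2.\tag{7}$$

For $k\in\mathbb Z$, let $\rho_k:=\Lambda^k$ and $I_k:=\{i\ge1\mid\rho_{k-1}<\|x_i\|\le\rho_k\}$.

We construct finite families $\mathcal X_k$ of vectors in $\rho_k\mathbb B$, with $n_k$ members, starting from empty families for very negative $k$. Given $\mathcal X_k$, partition it into groups of at most $N$ members. In Case 1, use any partition into $\lceil n_k/N\rceil$ groups. In Case 2, use Lemma 3. Every group has its sum in $\rho_{k+1}\mathbb B$. Let $\mathcal X_{k+1}$ consist of these sums and of the vectors $x_i$ with $i\in I_{k+1}$.

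Put $\delta_k:=0$ in Case 1, and in Case 2 put

$$\delta_k:=\rho_k^{-1}\sum_{i\ge0,\ \|x_i\|>\rho_k}\|x_i\|.$$

The sum of $\mathcal X_k$ is $s_k=-x_0-\sum_{i\ge1,\ \|x_i\|>\rho_k}x_i$. Thus $\|s_k\|/\rho_k\le1+\delta_k$ in Case 2.

Let $\hat n_k:=(n_k-1)_+$. If $n_k\le1$, there is at most one group. Otherwise $n_k\le2\hat n_k$. In either case, the number of groups is at most $1+4\hat n_k/N+\delta_k$. Hence

$$\hat n_{k+1}\le\frac4N\hat n_k+\delta_k+|I_{k+1}|.\tag{8}$$

The last two terms vanish for large $k$, and $4/N\le1/2$. So $\hat n_k=0$ for large $k$, and $\mathcal X_k$ then consists of the single vector $\sum_{i=1}^nx_i$.

*Step 3: the total error.* The sum $W:=\sum_k\hat n_k\psi(\rho_k)$ has finitely many nonzero terms. Multiply (8) by $\psi(\rho_{k+1})$ and sum over $k$. By (5) and (7),

$$W\le\tfrac12W+C_0\Lambda^b\sum_k\delta_k\psi(\rho_k)+C_0\Lambda^b\sum_{i=1}^n\sigma(x_i).$$

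The middle term vanishes in Case 1. In Case 2, the first inequality in (5) gives

$$\sum_k\delta_k\psi(\rho_k)\le C_0\sum_{i=0}^n\sigma(x_i)\sum_{k:\ \rho_k<\|x_i\|}\Big(\frac{\rho_k}{\|x_i\|}\Big)^{a-1}\le\frac{C_0}{1-\Lambda^{1-a}}\sum_{i=0}^n\sigma(x_i).$$

Therefore $W\le C\sum_{i=0}^n\sigma(x_i)$, with $C$ independent of the family.

Forming the group sums of $\mathcal X_k$ takes at most $\hat n_k$ additions, each of two vectors in $N\rho_k\mathbb B$. By (3) and (5), each addition contributes an error of at most $2\kappa C_0N^b\psi(\rho_k)$. The total error is at most $2\kappa C_0N^bW$, which proves (6).

*Step 4: the subadditive envelope.* Define

$$\bar\phi(u):=\inf\Big\{\sum_{i=1}^n\big(\phi(x_i)+C_1\sigma(x_i)\big)\ \Big|\ n\ge1,\ \sum_{i=1}^nx_i=u\Big\}.$$

By (6) and the choice $n=1$, we have $\phi-C_1\sigma\le\bar\phi\le\phi+C_1\sigma$. So $\bar\phi$ is finite, vanishes at $0$ and is continuous there. It is subadditive by construction, and hence continuous by Lemma 1. $\square$

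When (4) fails, even the weaker conclusion that a linear minorant exists is false.

**Theorem 2.** *Assume $(S_1)$, and suppose that (4) fails. Then there is a $\sigma$-subadditive function $\phi$, bounded on $\mathbb B$ and of finite global defect, such that no $\lambda\in Y^*$ and $r\ge0$ satisfy*

$$\phi(u)+r\sigma(u)\ge\langle\lambda,u\rangle\quad\text{for all $u$ near the origin.}\tag{9}$$

**Proof.** Condition (4) can fail in two ways.

**Case 1.** $\alpha\le1\le\beta$. For $t>0$, let $J(t):=\int_{\min\{t,1\}}^1\psi(s)s^{-2}\,ds$. Define $\varphi(t):=tJ(|t|)$ for $t\neq0$, and $\varphi(0):=0$. The function $\varphi$ is odd and bounded. It is continuous, since $tJ(t)\le\psi(\sqrt t)+\psi(1)\sqrt t$ for $0<t\le1$.

For $s,t>0$, we have

$$0\le\varphi(s)+\varphi(t)-\varphi(s+t)\le\psi(s+t)\Big[s\Big(\frac1s-\frac1{s+t}\Big)+t\Big(\frac1t-\frac1{s+t}\Big)\Big]=\psi(s+t).$$

For arbitrary real $s,t$, two of the numbers $s$, $t$, $-s-t$ have the same sign. Oddness therefore gives

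$$|\varphi(s+t)-\varphi(s)-\varphi(t)|\le\psi(|s|+|t|)\le D\big(\psi(|s|)+\psi(|t|)\big).$$

Choose unit vectors $e\in Y$ and $e^*\in Y^*$ with $\langle e^*,e\rangle=1$, and put $\phi(u):=\varphi(\langle e^*,u\rangle)$. Then $\phi$ has global defect $D$.

Suppose that (9) holds. Taking $u=\pm te$ gives

$$|J(t)-\langle\lambda,e\rangle|\le r\psi(t)/t\qquad\text{for small }t>0.$$

If $J(0+)=\infty$, then $J(t)\le2r\psi(t)/t$ for small $t$, and Lemma 2(a) gives $\beta<1$. If $J(0+)<\infty$, then $\liminf_{t\downarrow0}\psi(t)/t=0$, so $\langle\lambda,e\rangle=J(0+)$. Lemma 2(b) then gives $\alpha>1$. Both conclusions contradict the assumption of this case.

**Case 2.** $\alpha>1$ and $\beta\ge p(Y)$. Then $\dim Y=\infty$, and we can choose $q\in(1,2]$ with $p(Y)\le q\le\beta$. Define

$$A:=\int_0^1\frac{\psi(s)}{s^2}\,ds<\infty,\qquad H(\xi):=\int_0^1\min\{\xi,s^q\}\frac{\psi(s)}{s^{q+1}}\,ds\quad(\xi\ge0).$$

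Since $\min\{\xi,s^q\}\le\xi^{1/q}s^{q-1}$, we have

$$0\le H(\xi)\le A\xi^{1/q}.\tag{10}$$

The quantity $\min\{\xi,s^q\}+\min\{\xi',s^q\}-\min\{\xi+\xi',s^q\}$ is at most $s^q$, and it vanishes for $s^q\ge\xi+\xi'$. Also, $\int_0^t\psi(s)\,ds/s\le C\psi(t)$ for $t\le1$, because $\alpha>1$. Hence

$$H(\xi)+H(\xi')-H(\xi+\xi')\le C\psi\big((\xi+\xi')^{1/q}\big).\tag{11}$$

As $\beta\ge q$, Lemma 2(a) shows that $H(t^q)/\psi(t)$ is unbounded as $t\downarrow0$. Choose $t_\nu\downarrow0$, and then positive integers $n_\nu$, such that

$$H(t_\nu^q)\ge4^\nu\psi(t_\nu),\qquad n_\nu^{1-1/q}\,\psi(t_\nu)\ge\nu t_\nu,\qquad\nu=1,2,\dots\tag{12}$$

Next we select blocks of vectors by Mazur's method. Put $\Theta_0:=\emptyset$. Given a finite set $\Theta_{\nu-1}\subset Y^*$, choose $e_{\nu,1},\dots,e_{\nu,n_\nu}$ as in $(F_2)$, annihilated by $\Theta_{\nu-1}$. Then enlarge $\Theta_{\nu-1}$ to a finite set $\Theta_\nu$ of unit functionals such that $\|y\|\le2\max_{y^*\in\Theta_\nu}|\langle y^*,y\rangle|$ on the span of the first $\nu$ blocks.

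If $x=\sum_\nu y_\nu$ is a finite sum with $y_\nu$ in the span of block $\nu$, then $\|y_1+\dots+y_\nu\|\le2\|x\|$. Consequently, $\|y_\nu\|\le4\|x\|$.

For a finitely supported array $k=(k_{\nu,i})$ of nonnegative integers, put

$$x(k):=\sum_{\nu,i}t_\nu k_{\nu,i}e_{\nu,i},\qquad\xi_\nu(k):=t_\nu^q\sum_ik_{\nu,i},\qquad\Gamma(k):=\sum_\nu2^{-\nu}H(\xi_\nu(k)).$$

Integrality gives $k_{\nu,i}\le k_{\nu,i}^q$. By $(F_2)$ and (10), it follows that

$$\xi_\nu(k)^{1/q}\le8\|x(k)\|,\qquad\Gamma(k)\le8A\|x(k)\|.\tag{13}$$

Define

$$\phi(u):=\inf_k\big\{16A\|u-x(k)\|-\Gamma(k)\big\}.$$

The expression in braces is at least $8A\|x(k)\|-16A\|u\|$, and it equals $16A\|u\|$ for $k=0$. Thus $\phi$ is finite and Lipschitz, $\phi(0)=0$, and the infimum may be restricted to arrays with $\|x(k)\|\le4\|u\|$.

Let $k$ and $k'$ be such arrays for $u$ and $w$, respectively. By (11), (13) and the doubling property,

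$$\Gamma(k)+\Gamma(k')-\Gamma(k+k')\le C\psi\big(32(\|u\|+\|w\|)\big)\le\kappa\big(\sigma(u)+\sigma(w)\big),$$

with $\kappa$ independent of $u$ and $w$. Using $k+k'$ in the definition of $\phi(u+w)$ proves (3) for all $u,w$.

Suppose that (9) holds. By (12), $\phi(t_\nu e_{\nu,i})\le-2^{-\nu}H(t_\nu^q)\le-2^\nu\psi(t_\nu)$. For large $\nu$ and every $i$, we obtain

$$t_\nu\langle\lambda,e_{\nu,i}\rangle\le(r-2^\nu)\psi(t_\nu)\le-\psi(t_\nu).$$

Summing over $i$ and using $(F_2)$ gives $t_\nu\|\lambda\|n_\nu^{1/q}\ge n_\nu\psi(t_\nu)$. By (12), $\|\lambda\|\ge\nu$ for all large $\nu$, which is impossible. $\square$

We can now answer the question posed in the introduction.

**Theorem 3.** *Assume $(S_1)$ and $(S_2)$. The following statements are equivalent:*

*(i) $\beta<1$ or $1<\alpha\le\beta<p(Y)$;*

*(ii) for every $\sigma$-subadditive function $\phi$ on $Y$, there is a continuous subadditive function $\bar\phi$ with $|\phi-\bar\phi|\le C\sigma$ near the origin;*

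*(iii) every problem $(P)$ with constraint space $Y$ that satisfies the growth condition and has a $\sigma$-subadditive support has an augmented Lagrange multiplier.*

**Proof.** (Sufficiency of (i)). Statement (ii) follows from Theorem 1. For (iii), combine Theorem 1, Lemma 1 and (2). We obtain $\lambda$, $r$ and $\tau\in(0,1]$ such that (1) holds on $\tau\mathbb B$.

If $\beta<1$, then $\|u\|\le C\sigma(u)$ on $\mathbb B$, so we may take $\lambda=0$ after increasing $r$. If $\alpha>1$, then $(S_2)$ gives $\|u\|\le C\sigma(u)$ outside $\tau\mathbb B$. In both cases, $|\langle\lambda,u\rangle|\le C\sigma(u)$ outside $\tau\mathbb B$. On that set, the growth condition yields

$$v(0)+\langle\lambda,u\rangle-v(u)\le\Big(\frac{|v(0)-c_1|}{\psi(\tau)}+C+c_2\Big)\sigma(u).$$

So (1) holds on all of $Y$ for a larger $r$. This last step is the localization argument of [9, Theorem 4].

(Necessity of (i)). Suppose that (i) fails, and take $\phi$ from Theorem 2. If (ii) held, then $\bar\phi(0)=0$, and Lemma 1 would give (9). Moreover, $(P_\phi)$ satisfies the hypotheses of (iii) and has no augmented Lagrange multiplier. $\square$

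**Corollary 1.** *Let $\sigma=\|\cdot\|^\gamma$ with $\gamma>0$. Then statements (ii) and (iii) of Theorem 3 hold if and only if $\gamma<1$ or $1<\gamma<p(Y)$.*

**Proof.** Here $\alpha=\beta=\gamma$, and $(S_1)$ and $(S_2)$ hold. $\square$

The table in Section 1 follows from the known values $p(L^q[0,1])=\min\{q,2\}$ for $1\le q<\infty$, $p(C[0,1])=1$, and $p(Y)=2$ for infinite-dimensional Hilbert spaces.

We also obtain an existence criterion for classical multipliers. It involves no candidate multiplier, saddle point or derivative.

**Corollary 2.** *Assume $(S_1)$, $(S_2)$, (4) and the growth condition. Suppose that $v$ is finite near the origin and continuous at the origin, and that*

$$v(u+w)+v(0)\le v(u)+v(w)+\kappa\big(\sigma(u)+\sigma(w)\big)$$

*for all small $u,w$. Then $(P)$ has an augmented Lagrange multiplier.*

**Proof.** Apply Theorem 1 and Lemma 1 to $\phi=v-v(0)$. This gives (1) near the origin, and we conclude as in Theorem 3. $\square$

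**Remark 1.** For $Y=\mathbb R^l$, the counterexamples fit the parametrized setting of [9]. Put $\phi_2(\mu,z):=\phi(z)+\langle\mu,z\rangle$. This family satisfies $(A_1)$, $(A_3)$, and the relaxed form (3) of $(A_2)$. With this family, $\mu=0$ is a generalized multiplier of $(P_\phi)$.

## 4. Penalty Parameters for the Proximal Lagrangian

Throughout this section, $Y=\mathbb R^d$ has the Euclidean norm and $\sigma=\|\cdot\|^2$. By Corollary 1, linearization is possible for every $d$, but not in infinite-dimensional Hilbert space. We now determine its cost, including the leading constant. No growth condition is needed.

**Theorem 4.** *If $(P)$ has a support with parameter $r$ and global defect $\kappa$, then it has an augmented Lagrange multiplier with parameter*

$$r+\kappa\big(\log_2(d+1)+4\big).$$

**Proof.** The case $\kappa=0$ is Proposition 1. Otherwise, divide the support by $\kappa$ to obtain a function $\phi$ of global defect one. Put $R:=\log_2(d+1)+4$ and $\Psi:=\phi+R\|\cdot\|^2$. We must find a linear minorant of $\Psi$.

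It suffices to prove that, for all finite families,

$$t_i\ge0,\quad\sum_it_ix_i=0\quad\Longrightarrow\quad\sum_it_i\Psi(x_i)\ge0.\tag{14}$$

Indeed, (14) shows that the function $u\mapsto\inf\{\sum_it_i\Psi(x_i)\mid t_i\ge0,\ \sum_it_ix_i=u\}$ lies between $-\Psi(-u)$ and $\Psi(u)$. This function is sublinear, so it has a linear minorant.

For fixed vectors $x_i$, the admissible $t$ in (14) form a polyhedral cone whose extreme rays have at most $d+1$ nonzero coordinates. We may therefore assume that there are $n\le d+1$ vectors, that $0<\|x_1\|\le\dots\le\|x_n\|$, and that all $t_i>0$. Normalize $t$ so that the numbers $\pi_i:=t_i\|x_i\|^2$ sum to one.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$. For $T>0$ and $0\le k\le n$, define

$$N_i(T):=\lfloor t_iT+U_i\rfloor,\qquad S_k(T):=\sum_{i\le k}N_i(T)x_i,$$

$$F_k(T):=\frac{\mathbb E\,\phi(S_k(T))}{T},\qquad V_k(T):=\frac{\mathbb E\|S_k(T)\|^2}{T}.$$

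The variable $N_i(T)$ has mean $t_iT$ and variance at most $\min\{t_iT,1/4\}$. Also, $\mathbb ES_k(T)=-T\sum_{i>k}t_ix_i$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{i>k}t_ix_i\Big\|^2\le\Big(\sum_{i>k}\frac{\pi_i}{\|x_i\|}\Big)^2\le\sum_{i>k}\frac{\pi_i}{\|x_i\|^2}.$$

Consequently,

$$V_k(T)\le\sum_{i\le k}\pi_i\min\Big\{1,\frac1{4t_iT}\Big\}+\sum_{i>k}\frac{\pi_iT}{\|x_i\|^2}.\tag{15}$$

We use two recursions. First, the fractional parts of $t_iT+U_i$ are again independent and uniform. Hence $S_k(2T)-S_k(T)$ has the same law as $S_k(T)$, and (3) gives

$$F_k(2T)\le F_k(T)+V_k(T).\tag{16}$$

Second, let $T_k\in\{2^j\mid j\in\mathbb Z\}$ satisfy $\|x_k\|^2/2<T_k\le\|x_k\|^2$. Since $t_kT_k\le1$, the variable $N_k(T_k)$ takes values in $\{0,1\}$. It has mean $t_kT_k$ and is independent of $S_{k-1}(T_k)$. Moreover, $V_{k-1}(T_k)\le1$ by (15). Thus (3) gives

$$\begin{aligned}
F_k(T_k)&\le F_{k-1}(T_k)+t_k\big(\phi(x_k)+\|x_k\|^2+T_kV_{k-1}(T_k)\big)\\
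&\le F_{k-1}(T_k)+t_k\phi(x_k)+2\pi_k.
\end{aligned}\tag{17}$$

Start from $F_0(T_1)=0$ and let $T$ run through the successive powers of two. At each $T$, apply (17) for all $k$ with $T_k=T$, in increasing order. Then apply (16) with $k=\#\{i\mid T_i\le T\}$.

We bound the total contribution of index $i$ to the terms (15) used in (16). The values $T<T_i$ contribute at most $\pi_iT_i/\|x_i\|^2\le\pi_i$. Since $t_iT_i>\pi_i/2$, the values $T\ge T_i$ contribute at most

$$\pi_i\sum_{j\ge0}\min\Big\{1,\frac{2^{-j}}{2\pi_i}\Big\}\le\pi_i\Big(\log_2\frac1{\pi_i}+1\Big).$$

Here we used $\sum_{j\ge0}\min\{1,2^{-j}z\}\le\log_2z+2$ for $z\ge1/2$. To verify this, write $z=2^{k+\theta}$ with an integer $k\ge-1$ and $0\le\theta<1$. The sum equals $k+1+2^\theta$, and $2^\theta\le1+\theta$.

Finally, $S_n(T)=\sum_i(N_i(T)-t_iT)x_i$ stays in a bounded set, so $F_n(T)\to0$ as $T\to\infty$. Adding the recursions yields

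$$0\le\sum_it_i\phi(x_i)+4+\sum_i\pi_i\log_2\frac1{\pi_i}\le\sum_it_i\phi(x_i)+R.$$

This is (14). $\square$

**Theorem 5.** *For every $d$, there is a problem with $d$ linear equality constraints and a Lipschitz objective that has a support with parameter $0$ and global defect one, while every augmented Lagrange multiplier requires*

$$r\ge\log_2d-10.$$

**Proof.** For $d\le2^{10}$, the bound is trivial and $\phi=0$ will do. Otherwise, put $M:=d/128$ and $A:=3\sqrt M$. Let $\omega$ be the measure $d\theta/(\theta\ln2)$ on $[1,M]$. Its total mass is $\log_2M$, and $\int\sqrt\theta\,d\omega(\theta)\le A$.

For $k\in\mathbb Z^d_+$, write $|k|:=\sum_ik_i$, so that $|k|\le\|k\|^2$. Define

$$\Phi(s,\delta):=7A\delta-\int\min\{s-4\sqrt\theta\,\delta,\ \theta\}\,d\omega(\theta),\qquad
\phi(u):=\inf_{k\in\mathbb Z^d_+}\Phi(|k|,\|u-k\|).$$

As a function of $\delta\geq0$, $\Phi$ is nondecreasing and $11A$-Lipschitz. With $\delta=\|u-k\|$, the inequality $\min\{s,\theta\}\le\sqrt{s\theta}$ gives

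$$\Phi(|k|,\delta)\ge7A\delta-A\|k\|\ge6A\delta-A\|u\|.$$

On the other hand, $\Phi(0,\|u\|)\le11A\|u\|$. Thus $\phi$ is finite and $11A$-Lipschitz, $\phi(0)=0$, and the infimum may be restricted to those $k$ with $\delta\le2\|u\|$.

For such $k$, we have $|k|\le(\|u\|+\delta)^2\le\|u\|^2+4\|u\|\delta$. Considering the cases $\theta\ge\|u\|^2$ and $\theta<\|u\|^2$ separately, we obtain

$$\min\{|k|-4\sqrt\theta\,\delta,\ \theta\}\le\min\{\|u\|^2,\theta\}.\tag{18}$$

Let $(k,\delta)$ and $(k',\delta')$ be such pairs for $u$ and $w$. Put $s:=\|u\|^2$ and $s':=\|w\|^2$. For all real $\xi,\xi'$,

$$\min\{\xi,\theta\}+\min\{\xi',\theta\}-\min\{\xi+\xi',\theta\}\le\big(\min\{\xi,\theta\}+\min\{\xi',\theta\}-\theta\big)_+.$$

Apply this with $\xi=|k|-4\sqrt\theta\,\delta$ and $\xi'=|k'|-4\sqrt\theta\,\delta'$, and use (18). With the convention that terms with a zero prefactor vanish, we get

$$\begin{aligned}
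&\Phi(|k|+|k'|,\delta+\delta')-\Phi(|k|,\delta)-\Phi(|k'|,\delta')\\
&\qquad\le\int_0^\infty\big(\min\{s,\theta\}+\min\{s',\theta\}-\theta\big)_+\frac{d\theta}{\theta\ln2}\\
&\qquad=s\log_2\frac{s+s'}{s}+s'\log_2\frac{s+s'}{s'}\ \le\ s+s'.
\end{aligned}$$

Since $\|u+w-k-k'\|\le\delta+\delta'$ and $\Phi$ is nondecreasing in $\delta$, the function $\phi$ has global defect one.

Let $\lambda$ be an augmented Lagrange multiplier of $(P_\phi)$ with parameter $r$. Then

$$\langle\lambda,u\rangle\le\phi(u)+r\|u\|^2\le11A\|u\|+r\|u\|^2,\qquad u\in\mathbb B.$$

Letting $u\to0$ gives $\|\lambda\|\le11A$. Hence some coordinate satisfies

$$\lambda_i\ge-11A/\sqrt d=-33/\sqrt{128}>-3.$$

For the corresponding unit vector $e_i$, we have $\phi(e_i)\le\Phi(1,0)=-\log_2M$. Therefore

$$r\ge\lambda_i-\phi(e_i)>\log_2M-3=\log_2d-10.\qquad\square$$

## 5. Conclusions

An exactly subadditive support always gives a classical augmented Lagrange multiplier with the same penalty parameter. The situation changes when subadditivity is required only up to the augmenting function. Under $(S_1)$, $(S_2)$ and the growth condition, nonlinear supports give existence for additional problems precisely when (4) fails. Condition (4) is also necessary and sufficient for local stability of the subadditivity inequality. For the Euclidean proximal Lagrangian with $d$ constraints, the worst-case cost of linearizing a support of global defect one lies between $\log_2d-10$ and $\log_2(d+1)+4$.

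Two questions remain open. One is the classification for valley-at-zero functions that are not radial or not doubling. The other is the exact value of the bounded term in the logarithmic law.

## References

1. Rockafellar, R.T. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control* **1974**, *12*, 268–285.
2. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
3. Huang, X.X.; Yang, X.Q. A unified augmented Lagrangian approach to duality and exact penalization. *Math. Oper. Res.* **2003**, *28*, 533–552.
4. Burachik, R.S.; Rubinov, A. Abstract convexity and augmented Lagrangians. *SIAM J. Optim.* **2007**, *18*, 413–436.
5. Shapiro, A.; Sun, J. Some properties of the augmented Lagrangian in cone constrained optimization. *Math. Oper. Res.* **2004**, *29*, 479–491.
6. Zhou, Y.Y.; Zhou, J.C.; Yang, X.Q. Existence of augmented Lagrange multipliers for cone constrained optimization problems. *J. Glob. Optim.* **2014**, *58*, 243–260.
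7. Rückmann, J.-J.; Shapiro, A. Augmented Lagrangians in semi-infinite programming. *Math. Program.* **2009**, *116*, 499–512.
8. Dolgopolik, M.V. Existence of augmented Lagrange multipliers: Reduction to exact penalty functions and localization principle. *Math. Program.* **2017**, *166*, 297–326.
9. Wang, Y.; Zhou, J.; Tang, J. Existence of generalized augmented Lagrange multipliers for constrained optimization problems. *Math. Comput. Appl.* **2020**, *25*, 24.
10. Aoki, T. On the stability of the linear transformation in Banach spaces. *J. Math. Soc. Jpn.* **1950**, *2*, 64–66.
11. Rassias, T.M. On the stability of the linear mapping in Banach spaces. *Proc. Am. Math. Soc.* **1978**, *72*, 297–300.
12. Gajda, Z. On stability of additive mappings. *Int. J. Math. Math. Sci.* **1991**, *14*, 431–434.
13. Kalton, N.J. The three space problem for locally bounded F-spaces. *Compos. Math.* **1978**, *37*, 243–276.
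14. Ribe, M. Examples for the nonlocally convex three space problem. *Proc. Am. Math. Soc.* **1979**, *73*, 351–355.
15. Casini, E.; Papini, P.L. A counterexample to the infinity version of the Hyers and Ulam stability theorem. *Proc. Am. Math. Soc.* **1993**, *118*, 885–890.
16. Dilworth, S.J.; Howard, R.; Roberts, J.W. Extremal approximately convex functions and estimating the size of convex hulls. *Adv. Math.* **1999**, *148*, 1–43.
17. Bingham, N.H.; Goldie, C.M.; Teugels, J.L. *Regular Variation*; Cambridge University Press: Cambridge, UK, 1987.
18. Bárány, I.; Grinberg, V.S. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* **1981**, *41*, 1–9.
19. Maurey, B.; Pisier, G. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **1976**, *58*, 45–90.
20. Hille, E.; Phillips, R.S. *Functional Analysis and Semi-Groups*; American Mathematical Society: Providence, RI, USA, 1957.
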